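\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}

\title{Probing the affine geometry of the space of tokens\\ with greedy text}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a language model reveals only its most probable next token. We prove that for generic LLaMA-type transformers, these answers determine the depth, the latent dimension, and the normalized token input embedding up to a single affine map. The theorem concerns exact arithmetic and prompts of unbounded length. It assumes ordinary multi-head attention, untied embeddings, at least two layers, and size conditions that the architecture of {\tt Llemma-7B} satisfies. It also assumes that the answers to long repetitive prompts depend on more than the last token. The method is to hide a short run of one token inside a long run of another and observe where the answer changes. To first order, the displacement is a polynomial in the logarithm of the position of the short run. Its leading coefficient depends on the hidden token only through the first attention layer.
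\end{abstract}

\section{Introduction}

A large language model (LLM) stores its vocabulary $T$ as a cloud of points $e_t$ in a latent space $X=\R^D$. When the weights are public, one can measure the local dimension, singularities and curvature of this cloud \cite{RDS}. Robinson, Dey and Kushner \cite{RDK} ask whether the cloud can be recovered by prompting when the weights are hidden. They model the LLM as a generic smooth autoregression and argue that measurements of its responses give the token subspace up to homeomorphism.

Three gaps separate that statement from the question behind it. First, $T$ is finite, and any two finite clouds of equal size are homeomorphic. Second, the transformers of a given size form a family with finitely many parameters, which a residual set of smooth maps may miss entirely. Third, the measurements must be smooth functions of the latent state, such as probabilities. A model that decodes greedily and returns only text supplies no such measurement.

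This article addresses the three gaps together. The model is an actual transformer architecture, the prompts are strings of tokens, and each query returns one token. The conclusion is affine equivalence, which leaves only $D^2+D$ degrees of freedom among the $D|T|$ coordinates of the cloud. The price is that the prompts must be arbitrarily long.

\subsection{Contributions}

Algorithm \ref{alg:needle} assigns a real coordinate to each token using greedy answers alone. Theorem \ref{thm:probe} computes the limit of this coordinate at any regular decision boundary of the long-prompt limit, for every choice of weights and every depth $L\ge2$. The later layers contribute only a linear functional, which is the same for all tokens.

Theorem \ref{thm:main} is the main result. It applies to almost every choice of weights for which the answers to long repetitive prompts depend on the context, under explicit bounds on the vocabulary size and the widths. Part (a) says that $3D$ of these coordinates extend to an injective immersion of the whole latent space. Part (b) says that two such models with the same greedy answers have the same depth, the same latent dimension, and affinely equivalent normalized token embeddings.

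Section \ref{sec:results} deduces that there are convergent estimators using finitely many queries. It also shows that the theorem fails if the prompt length is bounded or the dependence on context is dropped.

\subsection{Related work}

The argument of \cite{RDK} belongs to the tradition of delay embedding \cite{Takens}. From \cite{RDK} we take the question, and the plan of placing each token in turn into a fixed template.

Carlini et al.\ \cite{Carlini} and Finlayson et al.\ \cite{Finlayson} recover the \emph{output} embedding of a deployed model up to a linear map, using log-probabilities or an adjustable logit bias. More restrictive interfaces are studied in \cite{Rankings,Ellis}. A single attention layer can be learned from real-valued queries \cite{Bhattamishra,Kim}, and \cite{Kim} uses repeated tokens to separate its heads. Konda \cite{Konda} proves that a generic LLaMA-type decoder is determined, up to its symmetries, by its numerical outputs on real linear combinations of tokens. That conclusion is stronger than ours, and so is the access it requires. Parameter extraction from token inputs is the subject of \cite{TokenID}. We know of no earlier theorem that determines the input embedding of a multilayer transformer from greedy answers alone.

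Several of our ingredients are known. Locating a decision boundary by bisection goes back at least to \cite{LowdMeek}, and it underlies the extraction of ReLU networks from labels \cite{HardLabel}. Continuum limits of causal attention appear in \cite{Castin}. Iterated averaging has a kernel that is a power of a logarithm, as is familiar from H\"older means \cite{Hardy}, and iterated causal averaging has been used to explain the bias of transformers toward early positions \cite{Wu,Chowdhury}. Here we show that on a repeated token the logarithmic law is exact for arbitrary weights, and we use it to isolate the first layer. Lemma \ref{lem:witness} is a form of the finite witness principle of \cite{Sontag,Amir}.

\section{Preliminaries}

Fix the vocabulary $T$, a head dimension $d$, and an orthogonal $d\times d$ matrix $R$. Rotary position encoding corresponds to a block rotation $R$, and $R=I$ means that there is no position encoding. With $H$ heads, the latent dimension is $D=Hd$. For a fixed $\varepsilon>0$, the normalization
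\[
\nu(y)=y\big/\sqrt{\varepsilon+|y|^2/D}
\]
is an analytic diffeomorphism from $X$ onto a ball.

\begin{definition}\label{def:model}
A \emph{model} of depth $L$ acts on a prompt $t_1\cdots t_n$ as follows. It starts from the states $y_i^0=e_{t_i}$. Layer $l$ forms $x_i=\nu(y_i^{l-1})$ and then
\begin{equation}\label{eq:layer}
y_i^{l}=\Phi\left(y_i^{l-1}+\sum_{h=1}^H O_h\,
\frac{\sum_{j\le i}\exp\langle Q_hx_i,R^{j-i}K_hx_j\rangle\,V_hx_j}
{\sum_{j\le i}\exp\langle Q_hx_i,R^{j-i}K_hx_j\rangle}\right),
\end{equation}
where $\Phi(y)=y+C\big(\operatorname{silu}(B_1\nu(y))\odot B_2\nu(y)\big)$ and $\operatorname{silu}(r)=r/(1+e^{-r})$. Each layer has its own $d\times D$ matrices $Q_h,K_h,V_h,O_h^\top$ and its own $m\times D$ matrices $B_1,B_2,C^\top$.

The \emph{answer} is the token with the largest entry of $W\nu(y_n^L)$, or equivalently of $Wy^L_n$, where $W$ is a $|T|\times D$ matrix. Ties are broken by a fixed order. The \emph{weights} are the vectors $e_t$ together with all of these matrices, and they vary independently.
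\end{definition}

Normalization gains and the usual factor $d^{-1/2}$ are absorbed into the matrices. We write $V$ for the $D\times D$ matrix obtained by stacking the $V_h$, and $O=(O_1\cdots O_H)$. The \emph{normalized token embedding} is $t\mapsto x_t=\nu(e_t)$. This is the cloud that the first attention layer reads.

Write $u^n$ for $n$ copies of the token $u$. Our prompts all have the form
\begin{equation}\label{eq:block}
u_0^{n_0}u_1^{n_1}\cdots u_k^{n_k}z,\qquad n_i/N\to\ell_i\quad\text{as }N\to\infty,
\end{equation}
where $z$ is a single token. They have a limit, which we now describe.

\begin{definition}\label{def:limit}
Let $\mathbb G$ be the closure of the group generated by $R$, with its Haar probability measure, and put
\[
\kappa(q,k)=\int_{\mathbb G}\exp\langle q,gk\rangle\,dg .
\]
This function is positive and analytic, and $\kappa(0,k)=1$. Divide $(0,S]$, where $S=\sum\ell_i$, into consecutive blocks of lengths $\ell_i$. Let $y^0(r)=e_{u_i}$ on block $i$, and let $y_*^0=e_z$. With $x(r')=\nu(y^{l-1}(r'))$ and the matrices of layer $l$, define
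\[
\mathcal L_l(y,r)=\Phi\left(y+\sum_hO_h
\frac{\int_0^r\kappa(Q_h\nu(y),K_hx(r'))\,V_hx(r')\,dr'}
{\int_0^r\kappa(Q_h\nu(y),K_hx(r'))\,dr'}\right).
\]
Set $y^l(r)=\mathcal L_l(y^{l-1}(r),r)$ and $y^l_*=\mathcal L_l(y_*^{l-1},S)$. The \emph{limit state} is $F(\ell)=y_*^L$.
\end{definition}

Lemma \ref{lem:limit} shows that the last state of the prompt \eqref{eq:block} converges to $F(\ell)$. Rescaling $\ell$ does not change $F$, so we usually take $\ell_0=1$ and regard $F$ as a function of $(\ell_1,\dots,\ell_k)$.

\begin{definition}
A model is \emph{responsive} if there are nonempty words $u_0\cdots u_k$ and $u'_0\cdots u'_{k'}$, and a token $z$, such that the prompts $u_0^N\cdots u_k^Nz$ and $(u_0')^N\cdots(u'_{k'})^Nz$ receive different answers for infinitely many $N$.
\end{definition}

For example, it is enough that $a^Nz$ and $b^Nz$ are continued differently for one choice of $a,b,z$ and all large $N$.

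\section{Methods}

A greedy answer carries quantitative information only near a place where it changes. We therefore begin with a prompt that is balanced between two answers.

\begin{definition}
A \emph{probe with filler $a\in T$} consists of a word $au_1\cdots u_k$, a last token $z$, positive lengths $\ell=(1,\ell_1,\dots,\ell_k)$, a direction $v\in\R^k$, and two tokens $t_+,t_-$, subject to two conditions.
\begin{enumerate}
\item The entries of $WF(\ell)$ indexed by $t_+$ and $t_-$ are equal, and they exceed all other entries.
\item The \emph{margin} $\mu=w^\top F$ satisfies $d\mu(v)>0$ at $\ell$, where $w^\top$ is row $t_+$ of $W$ minus row $t_-$.
\end{enumerate}
\end{definition}

Algorithm \ref{alg:needle} overwrites a short stretch of the filler with the token to be measured. We call this stretch the \emph{needle}. The algorithm then adjusts the later lengths until the balance is restored.

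\begin{algorithm}
\caption{One coordinate of a token from greedy answers}\label{alg:needle}
\begin{algorithmic}[1]
\Require a probe, the depth $L$, a scale $N$, a needle width $\delta$, a bracket $\rho_0$
\Procedure{NeedleCoordinate}{$t$}
\For{$\tau=1,\dots,L$}
\State With $s=e^{-\tau}$, consider for $|\rho|\le\rho_0$ the prompt
\Statex \qquad\qquad $a^{\lfloor Ns\rfloor}\,t^{\lfloor N\delta\rfloor}\,a^{\lfloor N(1-s-\delta)\rfloor}\,u_1^{\lfloor N(\ell_1+\rho v_1)\rfloor}\cdots u_k^{\lfloor N(\ell_k+\rho v_k)\rfloor}\,z$
\State By bisection, find to within $1/N$ a value $\rho_\tau$ where the answer changes
\EndFor
\State \Return $\delta^{-1}\sum_{\tau=1}^L(-1)^{L-\tau}\binom{L-1}{\tau-1}\rho_\tau$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The procedure makes $O(L\log N)$ queries. To describe its output, use the matrices of the \emph{first} layer to define
\begin{equation}\label{eq:c}
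\alpha_{a,h}(x)=\frac{\kappa(Q_hx_a,K_hx)}{\kappa(Q_hx_a,K_hx_a)},\qquad
c_a(x)=\big(\alpha_{a,h}(x)\,V_h(x-x_a)\big)_{h=1}^H\in\R^D .
\end{equation}

\begin{theorem}[proved in the Appendix]\label{thm:probe}
Take any model of depth $L\ge2$, any probe with filler $a$, and a sufficiently small $\rho_0>0$. There is a vector $\lambda\in\R^D$ such that for every token $t$, the output of Algorithm \ref{alg:needle} tends to $\langle\lambda,c_a(x_t)\rangle$ as first $N\to\infty$ and then $\delta\to0$.
\end{theorem}

The reason is that each attention layer averages the disturbance left by the previous one, and each average contributes a factor of $\log(1/s)$. Only a signal that passes through all $L$ attention layers collects the highest power. Such a signal must leave the needle in the first layer, before the token has been processed. The finite difference in the last line of the algorithm removes all lower powers.

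\begin{theorem}[proved in the Appendix]\label{thm:main}
Fix $T$, $d\ge3$ and $R$. Every architecture with
\begin{equation}\label{eq:size}
L\ge2,\quad H\ge2,\quad m\ge D,\quad |T|>d+1+\max\{4D,\,(d+1)(d+2)\}
\end{equation}
has a set of weights of full Lebesgue measure, which we call \emph{generic}, such that every generic responsive model has the following properties.
\begin{enumerate}
\item[(a)] Each filler has $D$ probes whose vectors $\lambda$ form a basis. For any three distinct fillers, the resulting $3D$ limit coordinates of a token $t$ equal $\Gamma(e_t)$, where $\Gamma:X\to\R^{3D}$ is an analytic injective immersion.
\item[(b)] Suppose that a second generic model, whose architecture also satisfies \eqref{eq:size} with the same $T,d,R$, gives the same answer to every prompt. Then $L'=L$ and $D'=D$, and there are $\Lambda\in GL_D(\R)$ and $\beta\in\R^D$ such that
\[
x'_t=\Lambda x_t+\beta\qquad\text{for every }t\in T .
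\]
\end{enumerate}
\end{theorem}

Part (a) is the counterpart of the embedding statement in \cite{RDK}. Since $\Gamma$ embeds every compact subset of $X$, no bounding manifold or dimension estimate for the token subspace is needed. Part (b) removes the nonlinear distortion that $\Gamma$ introduces into the normalized cloud.

\section{Results}\label{sec:results}

The model studied in \cite{RDK} is {\tt Llemma-7B} \cite{Llemma}. Its architecture has $L=32$, $H=32$, $d=128$, $D=4096$ and $m=11008$. It satisfies \eqref{eq:size}, because
\[
|T|=32016>16899=129+\max\{16384,\,16770\}.
\]
This checks the architecture only. We make no claim about its trained weights.

Affine equivalence has a metric meaning. Center the cloud $\{x_t\}$ and apply a linear map that makes its covariance the identity. Let $\Pi$ be the Gram matrix of this \emph{whitened} cloud. It depends only on the affine class, and it gives all distances between whitened tokens.

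\begin{corollary}\label{cor:finite}
Fix an architecture satisfying \eqref{eq:size}. There are estimators $\widehat\Pi_n$, each a function of the answers to the prompts of length at most $n$, such that $\widehat\Pi_n\to\Pi$ for almost every responsive model.
\end{corollary}

\begin{proof}
Restrict a Gaussian measure to a Borel set of generic responsive weights that has full measure among the responsive weights, and normalize it. This is possible by Proposition \ref{prop:sharp}(c) below. Both $\Pi$ and the list of all answers are Borel functions of the weights, and by Theorem \ref{thm:main}(b) the second determines the first.

For a Borel set $E$, the lists arising from $\Pi\in E$ and from $\Pi\notin E$ therefore form disjoint analytic sets. By Lusin's separation theorem \cite[Thm.~14.7]{Kechris}, a Borel set separates them. So $\Pi$ is measurable with respect to the answers. It is bounded, since $\Pi/|T|$ is an orthogonal projection. Let $\widehat\Pi_n$ be its conditional expectation given the answers to prompts of length at most $n$, and apply the martingale convergence theorem.
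\end{proof}

\begin{proposition}\label{prop:sharp}
Fix an architecture satisfying \eqref{eq:size}.
\begin{enumerate}
\item[(a)] For each $n$, almost every model has a neighborhood on which the answers to all prompts of length at most $n$ are constant.
\item[(b)] There is a nonempty open set of models that agree on all prompts.
\item[(c)] There is a nonempty open set of responsive models.
\end{enumerate}
The affine class of $\{x_t\}$ is not almost everywhere constant on any nonempty open set. Hence Theorem \ref{thm:main}(b) fails if the prompt length is bounded or if responsiveness is omitted.
\end{proposition}

\begin{proof}
For a fixed prompt, the difference of two entries of $Wy^L_n$ is a nonzero analytic function of the weights. So almost every model has no ties, which gives (a).

For (b), take all $O$ and $C$ to be zero, and choose $W$ and the $e_t$ so that each $We_t$ has a unique largest entry. Since $\nu$ is bounded, nearby weights change the last state by an amount that is small uniformly over all prompts.

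For (c), start again with all $O$ and $C$ zero, and set $O=V=I$ in the last layer. Take $e_z=0$, and take $x_a,x_b$ linearly independent. The limit states of $a^Nz$ and $b^Nz$ are $x_a$ and $x_b$. Choose $W$ to give these different unique maximizers. This property persists for nearby weights by Lemma \ref{lem:limit}.

Finally, an affine class has dimension at most $D^2+D<D|T|$, so it is a null set.
\end{proof}

\section{Discussion}

The conclusion drawn in \cite{RDK} is that the shape of the token subspace is visible in the behavior of the model. For generic responsive transformers of the sizes in \eqref{eq:size}, Theorem \ref{thm:main} makes this precise. If two such models have normalized token clouds that are not affinely equivalent, then some prompt receives different greedy answers, however their other weights were chosen. In principle, withholding probabilities does not conceal the affine geometry of the input embedding.

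The result concerns what the text determines, and it does not yet give a practical attack. We prove no rate of convergence and report no experiments. The prompts may be far longer than a deployed context window, and a finite difference of order $L-1$ amplifies numerical error. The passage from the coordinates to the affine class is a uniqueness argument, for which we give no efficient algorithm. Tied embeddings, grouped-query attention and sliding windows are not covered. We also leave open whether greedy text determines the Euclidean distances before whitening.

\section*{Appendix: from greedy answers to the first layer}

We repeatedly use the fact that a real analytic function on a connected open set, if it is nonzero at one point, is nonzero almost everywhere. The first lemma justifies Definition \ref{def:limit}.

\begin{lemma}\label{lem:limit}
Let the $\ell_i$ be nonnegative and not all zero. The last state of the prompt \eqref{eq:block} converges to $F(\ell)$. Consequently $F$ is continuous on this set of lengths, and the convergence is locally uniform. Near every point with $\ell_0>0$, the function $F$ extends analytically in the weights and lengths jointly. The same holds for the states on each block, as functions also of the relative position in that block.
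\end{lemma}

\begin{proof}
All states are bounded independently of the prompt, because $\nu$ is bounded. We show by induction on $l$ that $y_i^l\to y^l(r)$ whenever $i/N\to r$ and $r$ is interior to a block. This is clear for $l=0$.

If it holds for $l-1$, then $y^{l-1}$ is continuous inside the blocks and the convergence there is locally uniform. Given $\eta>0$, we may therefore cover $(0,r)$, up to measure $\eta$, by finitely many disjoint intervals on each of which the states $y_j^{l-1}$ are eventually within $\eta$ of a constant.

Translation by $R$ on the compact abelian group $\mathbb G$ has dense orbits, so it is uniquely ergodic \cite[Ch.~6]{Walters}. The average of $\exp\langle q,R^jk\rangle$ over $n$ consecutive integers $j$ thus tends to $\kappa(q,k)$, uniformly in the starting integer and in bounded $q,k$. Apply this on each interval and let $\eta\to0$. The two sums in \eqref{eq:layer}, divided by $N$, converge to the two integrals in Definition \ref{def:limit}, and the limiting denominator is positive. This completes the induction. The same argument applies at the last token. Since the convergence holds along every sequence with $n_i/N\to\ell_i$, continuity and local uniformity follow.

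For analyticity, note that the states on block $0$ are constant in the position and analytic in the weights. On block $i\ge1$, use the relative position $\omega\in[0,1]$. Each integral takes the form $\sum_{j<i}\ell_j\int_0^1+\ell_i\int_0^\omega$. Its integrands are analytic by induction on the layer. The term $j=0$ keeps each denominator positive near the given point, even for slightly negative $\ell_j$ with $j\ge1$.
\end{proof}

Now fix a word $au_1\cdots u_k$ and a last token $z$, with $\ell_0=1$. Let $\bar y^l$ be the constant state of the filler block after layer $l$. In the formula for $y_*^L$, replace $\bar y^{L-1}$ by $\bar y^{L-1}+\xi$ on the whole filler block, and hold all other states of layer $L-1$ fixed. Let $G(\ell)$ be the $D\times D$ derivative of the result with respect to $\xi$ at $\xi=0$. It is analytic in the weights and lengths.

Let $P_l$ be the derivative of the map $\Phi$ of layer $l$ at the point where the filler evaluates it. With superscripts marking layers, put
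\[
J_l=P_l\,O^{(l)}V^{(l)}\,d\nu(\bar y^{l-1}),\qquad M_a=J_{L-1}\cdots J_2\,P_1O^{(1)} .
\]
The product of the $J_l$ is empty when $L=2$. The matrix $M_a$ is invertible when $C=0$ and $O=V=I$ in all layers, so it is invertible for almost all weights.

\begin{lemma}\label{lem:needle}
Let $L\ge2$ and $s=e^{-\tau}$ with $\tau>0$. Replace the filler on $(s,s+\delta]$ by the token $t$. Then $\partial_\delta F|_{\delta=0}$ is a polynomial in $\tau$ of degree at most $L-1$, and the coefficient of $\tau^{L-1}$ is
\[
\frac{1}{(L-1)!}\,G(\ell)\,M_a\,c_a(x_t).
\]
\end{lemma}

\begin{proof}
The modified prompt begins with three blocks of lengths $s,\delta,1-s-\delta$. By Lemma \ref{lem:limit}, the expansions in $\delta$ below are uniform in the position.

States before the needle do not change. On the needle they equal $\hat y^l+O(\delta)$, where $\hat y^l$ is the state of a token $t$ that attends only to undisturbed filler. This state does not depend on $s$, and $\hat y^0=e_t$. For $s+\delta<r\le1$, write
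\[
y^l(r)=\bar y^l+\delta\,\eta_l(r)+O(\delta^2),\qquad I_l=\int_s^r\eta_l(r')\,dr' .
\]
For every smooth function $\psi$ we then have
\begin{equation}\label{eq:variation}
\partial_\delta\big|_{\delta=0}\int_0^r\psi(y^l(r'))\,dr'=\psi(\hat y^l)-\psi(\bar y^l)+d\psi(\bar y^l)\,I_l .
\end{equation}

Consider head $h$ of layer $l+1$ at such a position $r$, and put $\bar x=\nu(\bar y^l)$. If its query is $q$, its output minus $V_h\bar x$ is
\[
\frac{\int_0^r\kappa(q,K_h\nu(y^l))\,V_h(\nu(y^l)-\bar x)\,dr'}{\int_0^r\kappa(q,K_h\nu(y^l))\,dr'} .
\]
At $\delta=0$ the numerator vanishes for every $q$. So, to first order, we may replace $q$ by $Q_h\bar x$ and the denominator by $r\,\kappa(Q_h\bar x,K_h\bar x)$. With the matrices of layer $l+1$, define
\[
\psi_l(y)=\sum_hO_h\frac{\kappa(Q_h\bar x,K_h\nu(y))}{\kappa(Q_h\bar x,K_h\bar x)}\,V_h(\nu(y)-\bar x).
\]
Then $\psi_l(\bar y^l)=0$ and $P_{l+1}d\psi_l(\bar y^l)=J_{l+1}$. By \eqref{eq:variation},
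\[
\eta_{l+1}=P_{l+1}\eta_l+\frac1r\Big(P_{l+1}\psi_l(\hat y^l)+J_{l+1}I_l\Big).
\]
Integrate this from $s$ to $r$, and regard $I_l$ as a function of $\sigma=\log(r/s)$. We obtain
\[
I_{l+1}(\sigma)=P_{l+1}I_l(\sigma)+\sigma P_{l+1}\psi_l(\hat y^l)+J_{l+1}\int_0^\sigma I_l(\sigma')\,d\sigma',\qquad I_0=0 .
\]
This recursion does not involve $s$. Since $\psi_0(e_t)=O^{(1)}c_a(x_t)$, it shows for $l\ge1$ that $I_l$ is a polynomial of degree at most $l$, with $\sigma^l$ coefficient
\[
\frac1{l!}\,J_l\cdots J_2P_1O^{(1)}c_a(x_t).
\]

The later blocks and the last token see the interval $(0,1]$ only through integrals of the form \eqref{eq:variation} with $r=1$, where $\sigma=\tau$. By induction on $l$, the first variation of each of their states after layer $l$ is an affine function of $I_0(\tau),\dots,I_{l-1}(\tau)$. The coefficients are built from undisturbed states and the $\hat y^j$, so they do not depend on $s$. The vector $I_{L-1}$ enters only in layer $L$, and its coefficient there is $G(\ell)$ by definition. Thus $\partial_\delta F|_{\delta=0}$ equals $G(\ell)I_{L-1}(\tau)$ plus a polynomial of degree at most $L-2$.
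\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:probe}]
Fix $t$ and $\tau>0$, and let $\mu(\delta,\rho)$ be the margin with the needle present and the later lengths moved by $\rho v$. If $\rho_0$ and then $\delta$ are small, the tokens $t_\pm$ lead all others for $|\rho|\le\rho_0$. On this interval $\partial_\rho\mu>0$, and $\mu$ has a unique zero $\rho^*(\delta)$. The implicit function theorem gives $\rho^*(\delta)=\delta\,p_t(\tau)+O(\delta^2)$, where
\begin{equation}\label{eq:shift}
p_t(\tau)=-\frac{w^\top\partial_\delta F|_{\delta=0}}{d\mu(v)} .
\end{equation}
By the locally uniform convergence in Lemma \ref{lem:limit}, the value found by bisection tends to $\rho^*(\delta)$ as $N\to\infty$. The output therefore tends to the $(L-1)$-th finite difference of $p_t$. By Lemma \ref{lem:needle} this is $\langle\lambda,c_a(x_t)\rangle$, with
\begin{equation}\label{eq:lambda}
\lambda^\top=-\,w^\top G(\ell)M_a\big/d\mu(v).\qedhere
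\end{equation}
\end{proof}

We have no control over which piece of a decision boundary is visible. The next lemma shows that, for words containing every token, each piece provides enough vectors $\lambda$.

\begin{lemma}\label{lem:walls}
Assume \eqref{eq:size}. For almost all weights, the following hold for every word $au_1\cdots u_k$ and every last token $z$, with $\ell_0=1$ and the other lengths ranging over $\Omega=(0,\infty)^k$.
\begin{enumerate}
\item[(i)] The closed set $B\subset\Omega$ on which three entries of $WF$ coincide lies in a finite union of submanifolds of codimension at least $2$.
\item[(ii)] If $w^\top$ is the difference of two distinct rows of $W$, then $w^\top F$ has nonzero differential on $\Sigma_w=\{w^\top F=0\}\setminus B$.
\item[(iii)] If every token occurs among the $u_i$, then the vectors $G(\ell)^\top w$ span $\R^D$ as $\ell$ ranges over any nonempty open subset of $\Sigma_w$.
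\item[(iv)] The entries of $WF(1,\dots,1)$ are distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
There are countably many words, so fix one. Let $\vartheta$ denote the weights other than $W$. Statement (iv) holds because the differences of the entries are nonzero analytic functions of the weights.

For (i), the state of the last token starts at $e_z$, which we may assume is nonzero. It then passes through $2L$ updates $y\mapsto y+E\phi$, where $E$ is one of the matrices $O$ or $C$, and neither $y$ nor $\phi$ depends on $E$. If $F=0$, some update has $y\ne0$ and $y+E\phi=0$. There $\phi\ne0$, so the derivative with respect to $E$ is surjective. By parametric transversality, for almost every $\vartheta$ the set $\{F=0\}$ lies in $2L$ submanifolds of codimension $D$. Where $F\ne0$, the map $W\mapsto WF$ is surjective. A second application of parametric transversality gives (i). It also gives (ii), since $B$ contains $\{F=0\}$.

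For (iii), consider the manifold
\[
\mathcal I=\{(\vartheta,\ell,w):F\ne0,\ w^\top F=0\}.
\]
Call a triple $(\vartheta,\ell,w)$ \emph{good} if the linear map
\begin{equation}\label{eq:good}
(\xi,c)\longmapsto\big(w^\top G\xi,\ \ d_\ell(w^\top G\xi)-c\,d_\ell(w^\top F)\big)
\end{equation}
is injective on $\R^D\times\R$. Suppose that $w^\top G\xi$ vanishes on $\Sigma_w$ near a good point. Its differential there is a multiple of $d_\ell(w^\top F)$, so $\xi=0$. It is therefore enough to prove that good points are dense in $\Sigma_w$.

We first exhibit one good point of $\mathcal I$. Let $O$ and $C$ vanish in the layers before the last. In the last layer take $Q_h=0$ and $O=V=I$. Fix a unit vector $w$, and use $m\ge D$ to arrange that
\[
\Phi(y)=y+w\sum_{i=1}^D\nu(y)_i\operatorname{silu}(\nu(y)_i).
\]
Take $e_z=0$, and place the other tokens so that $0$ is interior to the convex hull of the $x_t$. Let $b(\ell)$ be the average of the normalized tokens of the blocks, weighted by length. Then $b$ is a submersion whose image contains $0$, and
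\[
F=\Phi(b),\qquad G=S^{-1}d\Phi(b)\,d\nu(e_a),\qquad w^\top\Phi(b)=\langle w,b\rangle+\frac{|b|^2}{2\varepsilon}+O(|b|^3).
\]
Put $\xi'=d\nu(e_a)\xi$. At a point with $b=0$, the kernel equations of \eqref{eq:good} read $\langle w,\xi'\rangle=0$ and $\xi'=\varepsilon Sc\,w$. They force $c=0$ and $\xi=0$. Goodness is an open condition, and the hypersurface $\{w^\top\Phi=0\}$ contains points $b$ arbitrarily near $0$ with $\Phi(b)\neq0$. These give good points of $\mathcal I$.

Now substitute $w=|F|^2\zeta-\langle\zeta,F\rangle F$, with $\zeta\in\R^D$, into the Gram determinant of \eqref{eq:good}. The result is an analytic function of $(\vartheta,\ell,\zeta)$ on a connected open set, and we have shown that it is not identically zero. Where $F\ne0$, the substitution is a surjective submersion onto $\mathcal I$. So almost every point of $\mathcal I$ is good. Apply the theorems of Sard and Fubini to the projection of $\mathcal I$ to $(\vartheta,w)$. For almost every $(\vartheta,w)$, almost every point of the fiber is good, as required.
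\end{proof}

It remains to undo the factors $\alpha_{a,h}$ in \eqref{eq:c} without knowing a basis adapted to the heads. The tokens are too few to determine all the weights of the first layer by interpolation. We therefore use identities that involve few parameters, together with the following lemma.

\begin{lemma}\label{lem:witness}
Let $\Psi(\vartheta,\eta,x,k)$ be a real analytic map on a product of Euclidean spaces, with $\eta\in\R^P$ and $x\in\R^D$. Put
\[
Y_{\vartheta,\eta}=\{x:\Psi(\vartheta,\eta,x,k)=0\text{ for some }k\}.
\]
If $n>P$, then for almost every $(\vartheta,x_1,\dots,x_n)$, each set $Y_{\vartheta,\eta}$ that contains $x_1,\dots,x_n$ has nonempty interior.
\end{lemma}

\begin{proof}
Restrict all variables to a closed cube. The resulting family of sets is definable in the o-minimal structure $\R_{\rm an}$. In such a structure, a subset of $\R^D$ with empty interior has dimension at most $D-1$, dimension is subadditive over fibers, and projections do not raise dimension \cite{DM}. For fixed $\vartheta$, the tuples lying in a member of the restricted family with empty interior thus form a set of dimension at most $P+n(D-1)<nD$. These sets are definable jointly in $\vartheta$, so together they are null. Take the union over an exhausting sequence of cubes.
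\end{proof}

For each filler $a$, define the space of functions on the vocabulary
\[
U_a=\{t\mapsto\langle\lambda,c_a(x_t)\rangle:\lambda\in\R^D\}\subset\R^T .
\]

\begin{lemma}\label{lem:decode}
Fix $T$, $d\ge3$ and $R$. Each architecture satisfying \eqref{eq:size} has a set of weights of full measure with the following property. If two models from these sets have $U_a=U'_a$ for every $a$, then $D=D'$ and their normalized token embeddings are affinely equivalent.
\end{lemma}

\begin{proof}
All matrices in this proof belong to the first layer. Fix a set $A$ of $d+1$ tokens, and let $T_0=T\setminus A$. Let $\varrho\le d$ be the largest rank attained by the derivative of $k\mapsto(\kappa(q_a,k))_{a\in A}$, over all choices of the $q_a$ and $k$.

\emph{Step 1: generic conditions.} Almost all weights satisfy the following.
\begin{enumerate}
\item[(G1)] The matrix $V$ is invertible, and each $(K_h,V_h):\R^D\to\R^{2d}$ is surjective. The $x_t$ affinely span $\R^D$. For each $h$, any $d+1$ of the points $V_hx_t$ are affinely independent.
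\item[(G2)] For distinct $a,b\in A$, there is no nontrivial relation $\sum_{h,h'}\pi_{hh'}\,\alpha_{a,h}\,\alpha_{b,h'}=0$ on $\R^D$ with polynomials $\pi_{hh'}$ of degree at most $2$.
\item[(G3)] For each $h$, the map $(\omega,k)\mapsto\big(\omega\,\kappa(Q_hx_a,k)\big)_{a\in A}$ has rank at least $\varrho+1$ on a dense open subset of $\R\times\R^d$.
\end{enumerate}
Each condition follows from the nonvanishing of finitely many analytic determinants, so one example for each determinant suffices. This is immediate for (G1), as $H\ge2$. For the others, take the $x_a$, $a\in A$, to be linearly independent, so that the queries $Q_hx_a$ can be prescribed freely.

For (G3), choose queries that attain rank $\varrho$. At most $d$ of them are needed for this, so one can be replaced by $0$. That component of the map becomes $\omega$, and the rank is $\varrho+1$.

For (G2), note that
\[
r^{-1}\log\kappa(q,rk)\to\max_{g\in\mathbb G}\langle q,gk\rangle\qquad\text{as }r\to\infty .
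\]
Fix a unit vector $q$, and take $Q_hx_a=q$ and $Q_hx_b=Hq$. Choose the $K_h$ and a point $x^\circ$ with $K_hx^\circ=hq$. Along the ray through $x^\circ$, the product $\alpha_{a,h}\alpha_{b,h'}$ has exponential growth rate $h+Hh'$. These $H^2$ rates are distinct, and they stay distinct on nearby rays. The polynomials in any relation must then vanish on an open cone, so they are zero.

Conditions (G1) and (G2) show that $\langle\lambda,c_a\rangle\equiv0$ only for $\lambda=0$, when $a\in A$. We will apply Lemma \ref{lem:witness} to finitely many families, always with $\vartheta$ consisting of the first-layer matrices and the $x_a$ for $a\in A$, and with the points $x_t$ for $t\in T_0$. The families have at most $\max\{4D,(d+1)(d+2)\}<|T_0|$ parameters, and none of them depends on the second model. We discard their exceptional sets, which are null sets of weights because $\nu$ is a diffeomorphism.

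Let $\mathcal F_h$ be the space of affine functions of $V_hx$, which has dimension $d+1$. Write $\mathcal F_h(a)$ for the subspace vanishing at $x_a$, and $\mathcal F_h(a,b)$ for the subspace vanishing at $x_a$ and $x_b$. Lemma \ref{lem:witness} for the family $\langle\lambda,c_a(x)\rangle$ shows that restriction to the tokens gives an identification
\begin{equation}\label{eq:sum}
U_a\cong\bigoplus_h\alpha_{a,h}\,\mathcal F_h(a),\qquad a\in A .
\end{equation}
In particular $\dim U_a=D$, so $D=D'$ and $H=H'$.

\emph{Step 2: a test for belonging to one head.} Let $a,b\in A$ be distinct. Suppose that $\varphi_1,\varphi_2\in U_a$ are linearly independent, that $\chi_1,\chi_2\in U_b$ are not both zero, and that
\[
\varphi_1\chi_2=\varphi_2\chi_1\quad\text{on }T .
\]
We claim that all four functions lie in the summands of \eqref{eq:sum} belonging to a single head.

The quadruples form a family with $4D$ parameters. By Lemma \ref{lem:witness} the identity holds on an open set, hence on all of $\R^D$. Write $\varphi_i=\sum_h\alpha_{a,h}f_{ih}$ and $\chi_i=\sum_h\alpha_{b,h}g_{ih}$. By (G2),
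\[
f_{1h}\,g_{2h'}=f_{2h}\,g_{1h'}\qquad\text{for all }h,h' .
\]
Choose $h'$ with $(g_{1h'},g_{2h'})\ne(0,0)$. These two functions are linearly independent, since otherwise the equations would make $\varphi_1$ and $\varphi_2$ dependent. For $h\ne h'$, we can fix $V_hx$ arbitrarily and vary $V_{h'}x$ freely. The equation then forces $f_{1h}=f_{2h}=0$. So $\varphi_1$ and $\varphi_2$ belong to head $h'$. This also shows that $h'$ is unique, which proves the claim.

\emph{Step 3: matching the heads.} Fix a head $j$ of the second model. The space $\mathcal F'_j(a,b)$ has dimension $d-1\ge2$. For independent $f_1,f_2$ in it, the functions $\varphi_i=\alpha'_{a,j}f_i$ and $\chi_i=\alpha'_{b,j}f_i$, evaluated at the $x'_t$, pass the test of Step 2. Holding $f_1$ fixed and varying $f_2$, we find a head $h=h(a,b)=h(b,a)$ such that, as functions on $T$,
\[
\alpha'_{a,j}\,\mathcal F'_j(a,b)\subset\alpha_{a,h}\,\mathcal F_h(a).
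\]
For distinct $a,b,c\in A$, the spaces $\mathcal F'_j(a,b)$ and $\mathcal F'_j(a,c)$ meet in dimension $d-2\ge1$, and their sum is $\mathcal F'_j(a)$. The first fact shows that $h$ does not depend on the pair. The second, with a comparison of dimensions, gives
\begin{equation}\label{eq:heads}
\alpha'_{a,j}\,\mathcal F'_j(a)=\alpha_{a,h}\,\mathcal F_h(a)\quad\text{on }T,\qquad\text{for all }a\in A .
\end{equation}
By \eqref{eq:sum}, the correspondence $j\mapsto h$ is a bijection.

\emph{Step 4: removing the attention weights.} For $c\in A$, let $f_c\in\mathcal F_h$ be the barycentric coordinate that equals $1$ at $c$ and $0$ at the other tokens of $A$. Define $f'_c\in\mathcal F'_j$ in the same way. Each family sums to $1$, and by (G1) no $f_c$ vanishes on $T_0$. Comparing values on $A$ in \eqref{eq:heads} gives constants $m_{ac}>0$ with
\[
\alpha'_{a,j}f'_c=m_{ac}\,\alpha_{a,h}f_c\quad\text{on }T,\qquad a\ne c .
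\]
Any two elements of $A$ can be paired with a common third element $c$. So the ratios $\alpha'_{a,j}/\alpha_{a,h}$ are proportional to one another on $T_0$. Hence there are a positive function $\omega$ on $T_0$ and positive constants $\gamma_a,n_c$ such that
\[
\alpha'_{a,j}=\gamma_a\,\omega\,\alpha_{a,h},\qquad \omega f'_c=n_cf_c\qquad\text{on }T_0 .
\]
Summing over $c$ shows that $\omega$ is the restriction of the function $\sum_cn_cf_c\in\mathcal F_h$, which we also call $\omega$.

Absorb the denominators of \eqref{eq:c} into the $\gamma_a$, and put $q'_a=Q'_jx'_a$. Every point $x=x_t$ with $t\in T_0$ then has the following property, with $k=K'_jx'_t$:
\begin{equation}\label{eq:cone}
\big(\gamma_a\,\omega(x)\,\kappa(Q_hx_a,K_hx)\big)_{a\in A}=\big(\kappa(q'_a,k)\big)_{a\in A}\quad\text{for some }k\in\R^d .
\end{equation}
The parameters $q'_a$, $\gamma_a$ and $\omega$ number $d(d+1)+2(d+1)=(d+1)(d+2)$. By Lemma \ref{lem:witness}, property \eqref{eq:cone} holds for all $x$ in a nonempty open set.

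Suppose that $\omega$ is not constant. By (G1), the map $x\mapsto(\omega(x),K_hx)$ is a submersion. By (G3), the left side of \eqref{eq:cone} has rank at least $\varrho+1$ somewhere in our open set. So some $\varrho+1$ of its coordinates fill an open subset of $\R^{\varrho+1}$. The right side has rank at most $\varrho$ as a function of $k$, so by Sard's theorem the same coordinates fill a null set. This is a contradiction.

Thus $\omega$ is constant, every $n_c$ equals that constant, and $f'_c=f_c$ on $T_0$. The same equality holds on $A$ by definition. Therefore $\mathcal F'_j$ and $\mathcal F_h$ restrict to the same space of functions on $T$. Sum over the heads and use the invertibility of $V$ and $V'$. The affine functions of $x'_t$ are exactly the affine functions of $x_t$. Since both clouds affinely span $\R^D$, they differ by an invertible affine map.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
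Call the weights generic if they lie in the sets of full measure from Lemmas \ref{lem:walls} and \ref{lem:decode}, including (G1), and every $M_a$ is invertible.

\emph{Existence of probes.} Fix a filler $a$, and take the two words and the token $z$ that witness responsiveness. By Lemmas \ref{lem:limit} and \ref{lem:walls}(iv), the two limit vectors $WF$ have unique maximizers, and these differ. Form a new word consisting of $a$, the first word, the second word, and a list of the whole vocabulary. Each of the two original prompts is obtained from it by setting some lengths to zero. By continuity and scale invariance, each of the two answers is the unique maximizer on a nonempty open subset of $\Omega$.

By Lemma \ref{lem:walls}(i), the set $\Omega\setminus B$ is dense and connected. It therefore contains a point where the maximizer is not unique. Exactly two tokens $t_\pm$ lead there. By Lemma \ref{lem:walls}(ii), this point has a neighborhood $\Sigma$ in the hypersurface $\Sigma_w$, each point of which is a probe for a common direction $v$. By \eqref{eq:lambda}, Lemma \ref{lem:walls}(iii) and the invertibility of $M_a$, the vectors $\lambda$ of these probes span $\R^D$. By continuity, so do those of any dense subset of $\Sigma$.

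\emph{Part (a).} For each of three fillers $a_1,a_2,a_3$, choose $D$ probes whose vectors form a basis. By Theorem \ref{thm:probe}, we may take $\Gamma$ to be $(c_{a_1},c_{a_2},c_{a_3})\circ\nu$ followed by an invertible linear map.

Suppose that $c_{a_i}(x)=c_{a_i}(\tilde x)$ for $i=1,2,3$ and that $V_hx\ne V_h\tilde x$ for some $h$. By \eqref{eq:c}, all three points $V_hx_{a_i}$ lie on the line through $V_hx$ and $V_h\tilde x$. This contradicts (G1). Similarly, suppose that the three derivatives at $x$ annihilate a vector $\xi$ with $V_h\xi\ne0$. Then $V_h\xi$ is a multiple of each $V_h(x-x_{a_i})$, and the three points are again collinear. Since $V$ is invertible, $\Gamma$ is an injective immersion.

\emph{Part (b).} Use the same word for the second model. Let $\mu'$ be its margin between $t_+$ and $t_-$, and let $B'$ be its set from Lemma \ref{lem:walls}(i). Near $\Sigma$, with or without a small needle, the common answer for large $N$ is $t_+$ where $\mu>0$ and $t_-$ where $\mu<0$. By Lemma \ref{lem:limit}, we have $\mu'\ge0$ on the first side and $\mu'\le0$ on the second. So $\mu'$ vanishes there wherever $\mu$ does.

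Take $\ell$ in the dense subset $\Sigma\setminus B'$ of $\Sigma$. By Lemma \ref{lem:walls}(ii), $d\mu'$ is a nonzero multiple of $d\mu$ at $\ell$, so $d\mu'(v)\ne0$. Differentiating the identity $\mu'(\delta,\rho^*(\delta))=0$ shows that formula \eqref{eq:shift} gives the same polynomial $p_t(\tau)$ for both models.

By Lemma \ref{lem:needle} for the second model, these polynomials all have degree at most $L'-1$. At least one has degree $L-1$, since the vectors $\lambda$ span $\R^D$ and $c_a(x_t)\ne0$ for $t\ne a$. Hence $L\le L'$. The second model is also responsive, so $L=L'$ by symmetry.

Comparing the coefficients of $\tau^{L-1}$ now shows that each function $t\mapsto\langle\lambda,c_a(x_t)\rangle$ arising from $\Sigma\setminus B'$ lies in $U'_a$. These functions span $U_a$, so $U_a\subset U'_a$. By symmetry, $U_a=U'_a$ for every filler $a$. Lemma \ref{lem:decode} then gives $D=D'$ and the required affine map.
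\end{proof}

\end{document}
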